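# On the Redundancy of Continuous Rotation Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that outputs rotations continuously needs more outputs than the rotations have degrees of freedom. We call the excess the redundancy. For $n$ dimensional rotations, the representations of Zhou et al. have redundancy quadratic in $n$, and the classical embeddings of Lie groups have redundancy linear in $n$. We show that any number $J\ge2$ of rotations can be represented continuously with total redundancy at most $\sqrt{8n}$. The construction uses one rotation to convert spare coordinates into a description of part of another. We also show that this saving requires giving up symmetry. If distances between codes do not depend on the reference frame of each rotation, the redundancy is at least $J(n-1)$. For one rotation and $n\ge9$, the least redundancy in this class is exactly $n$, and the least distortion at redundancy $t$ has order $n^2/t$. Whether a single rotation admits sublinear redundancy remains open.

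## 1. Introduction

Many learning problems ask for several rotations at once, such as the joints of a skeleton or the orthogonal factors of a matrix. Zhou et al. [1] argued that a network should output these through a *continuous representation*, which amounts to an embedding in Euclidean space. They gave such representations of $SO(n)$ in $n^2-n$ and $n^2-2n+2$ dimensions. Since $SO(n)$ has dimension $m=n(n-1)/2$, about half of these coordinates are redundant. They also observed that their smaller representation can be harder to learn, and suggested distortion as the cause.

This leaves two questions: how much redundancy does continuity require, and what does it cost to remove it? The method of Rees [2] gives redundancy $\lceil n/2\rceil$. To our knowledge, all earlier upper bounds for $SO(n)^J$ are at least linear in $n$. Our main result lowers this order of growth.

**Theorem 1.** *For every $n\ge2$ and $J\ge2$ there is $t\le\sqrt{8n}$ such that $SO(n)^J\times\mathbb R^t$ is diffeomorphic to an open subset of $\mathbb R^{Jm+t}$. In particular, $J$ rotations have a continuous, indeed smooth, representation in at most*
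$$J\,\frac{n(n-1)}2+\sqrt{8n}$$
*dimensions.*

The matrix and Gram–Schmidt representations used in practice are *frame independent*: changing the reference frame of any of the rotations preserves distances between codes. Our second result describes this class.

**Theorem 2.**

*(a) Every frame-independent continuous representation of $SO(n)^J$ has redundancy at least $J(n-1)$, and redundancy $Jn$ is attained.*

*(b) Let $J=1$ and $n\ge9$. The least redundancy of such a representation is exactly $n$. For $n\le t\le n^2$, the least distortion at redundancy $t$ lies between $n^2/(46t)$ and $28n^2/t$.*

We give the definitions in Section 3, treat frame-independent representations in Section 4.1, and construct the representations of Theorem 1 in Section 4.2. Two proofs are deferred to the appendices.

We do not determine the minimal redundancy. Theorem 1 does not cover $J=1$, and we have no matching lower bound. It is an existence result for large $n$, with no estimate of distortion and no gain for 3D rotations.

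Our contributions are: 1) a sublinear bound on the redundancy of two or more rotations; 2) the exact minimal dimension of a frame-independent representation of one rotation; 3) a trade-off between redundancy and distortion in that class, sharp up to constants.

## 2. Related Work

We first review rotation representations in learning, then embeddings of Lie groups, and finally equivariant embeddings.

**Rotation representations in learning.** Zhou et al. [1] introduced the notion of continuity used here, together with the 6D and 5D representations of $SO(3)$. Xiang and Li [3] proved that continuous networks with quaternion or Euler angle outputs must make an error of $180^\circ$ on some input. Levinson et al. [4] analyzed the matrix representation with SVD decoding. A recent survey is [5].

**Embeddings of Lie groups.** Whitney's theorem [6] gives a codimension about equal to the dimension. Rees [2] first embeds the quotient of a compact group by a maximal torus as an adjoint orbit, and then recovers the torus from a faithful representation. This gives codimension $n$ for $U(n)$ and $3n$ for $Sp(n)$. The same method gives $\lceil n/2\rceil$ for $SO(n)$, and the standard argument in Case 4 below carries that bound to $SO(n)^J$. Walker and Wood [7] replaced the torus by a product of 3-spheres, and obtained codimension $n$ for $Sp(n)$ and about $n/2$ for $SU(n)$.

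In these constructions the codimension is at least the rank of the subgroup that is recovered last. Our final step follows Rees's idea, but uses a subgroup whose dimension is nearly $n$ and whose rank is only of order $\sqrt n$. The new work is to embed the quotient by this subgroup.

**Equivariant embeddings.** Minimal equivariant embeddings of flag manifolds and other homogeneous spaces have been found by listing small irreducible representations [8, 9, 10]. We use the same approach in Theorem 2(b). Lemma 1 is a standard slice argument, and Lemma 2 is the tridiagonalization of Lanczos [11]. We include their proofs for completeness.

## 3. Definition of Redundancy

We begin with notation and a simple example, and then give the definitions and the topological facts that we need.

**Terminology.** We write $\mathfrak{so}(n)$ for the skew-symmetric matrices, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $[A,B]=AB-BA$. For smooth manifolds, $M\sqsubseteq M'$ means that $M$ is diffeomorphic to an open subset of $M'$. We say that $M$ *fits* if $M\sqsubseteq\mathbb R^{\dim M}$.

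**Motivating example: two 2D rotations.** Polar coordinates give $S^1\times\mathbb R\sqsubseteq\mathbb R^2$. Representing two angles separately therefore uses four numbers, two of which are unused radii. One radius can instead serve as a coordinate for the other angle:
$$S^1\times(S^1\times\mathbb R)\sqsubseteq(S^1\times\mathbb R)\times\mathbb R\sqsubseteq\mathbb R^3 .$$
Our construction reuses spare coordinates in the same way.

**Redundancy:** Following [1], a *continuous representation* of a compact manifold $X$ consists of a continuous map $g:X\to\mathbb R^d$ and a map $f$ with $f\circ g=\mathrm{id}$. Its *redundancy* is $t=d-\dim X$. For $X=SO(n)$, its *distortion* is the ratio of the supremum to the infimum of $\|g(Q)-g(Q')\|/\|Q-Q'\|$ over $Q\ne Q'$.

**Frame independence:** A representation of $K=SO(n)^J$ is *frame independent* if
$$\|g(Qx)-g(Qx')\|=\|g(x)-g(x')\|\qquad\text{for all }Q,x,x'\in K.$$
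Each $Q$ then induces an isometry of $g(K)$. It extends uniquely to the affine hull and fixes the Haar mean of $g$. Taking this mean as the origin, we obtain a continuous orthogonal action of $K$ on a space of dimension at most $d$, with $g(Q)=Q\cdot g(I)$. The orbit of $g(I)$ is free because $g$ is injective.

**Connection with neural networks:** If $X\times\mathbb R^t$ fits through a map $\varphi$, put $g(x)=\varphi(x,0)$ and let $f$ be the $X$-component of $\varphi^{-1}$. Then $f$ is smooth on an open neighborhood of all the codes. Other network outputs can be decoded by taking a nearest code.

**Connection with topology:** For a vector bundle $N$ on $B$, or pulled back to $B$, we write $\langle B;N\rangle$ for its total space. Trivial bundles are written $\mathbb R^r$. For a Euclidean bundle $E$, we write $S(E)$ for its unit sphere bundle. If $E$ is oriented, $\mathrm{Fr}(E)$ is its bundle of positive orthonormal frames. Polar coordinates in each fiber give
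$$\langle S(E);\ \mathbb R\oplus N\rangle\sqsubseteq\langle B;\ E\oplus N\rangle .\tag{1}$$

We use three standard facts about bundles on a closed manifold $Y$ of dimension $y$ [6, 12].

- **(F1)** If $\operatorname{rank}N\ge\operatorname{rank}E+y$, then $N\cong E\oplus N'$ for some $N'$.
- **(F2)** Stably isomorphic bundles of the same rank, greater than $y$, are isomorphic.
- **(F3)** For every $r>y$ there is a bundle $N$ of rank $r$ such that $TY\oplus N$ is trivial and $\langle Y;N\rangle$ fits.

The last fact is Whitney's embedding theorem combined with the tubular neighborhood theorem.

## 4. Rotation Representation Analysis

We first show that frame independence forces linear redundancy. We then give it up and reach redundancy $O(\sqrt n)$.

### 4.1. Frame-Independent Representations

**Case 1: Redundancy below $J(n-1)$ is impossible.** The diagonal matrices form a subgroup $(\mathbb Z/2)^{J(n-1)}$ of $SO(n)^J$. The lower bound in Theorem 2(a) therefore follows from the next lemma.

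**Lemma 1.** *Let a compact Lie group $K$ act orthogonally on $V$ with a free orbit. If $K$ contains $A\cong(\mathbb Z/2)^r$, then $\dim V-\dim K\ge r$.*

*Proof.* We use induction on $r$, the case $r=0$ being clear. If $r\ge1$, then $V\neq0$, and $A$ has a common eigenvector $v$. Its stabilizer $K_v$ contains $(\mathbb Z/2)^{r-1}$. The normal space to the orbit at $v$ splits under $K_v$ as $\mathbb Rv\oplus V'$.

Free orbits are dense in $V$ by the principal orbit theorem. The slice theorem then shows that $K_v$ has a free orbit in the normal space, and hence in $V'$ (see [13] for both theorems). Finally, $\dim V'-\dim K_v=\dim V-\dim K-1$. ∎

**Case 2: Continuous representation with $n(n+1)/2$ dimensions.** For $\beta=(\beta_0,\dots,\beta_{n-1})\in(0,\infty)^n$, put
$$T_\beta=\sum_{i=1}^{n-1}\beta_i\,(e_{i+1}e_i^T-e_ie_{i+1}^T),\qquad \Phi(Q,\beta)=(QT_\beta Q^T,\ \beta_0Qe_1).$$

**Lemma 2.** *The map $\Phi$ is an $SO(n)$-equivariant diffeomorphism from $SO(n)\times(0,\infty)^n$ onto an open subset of $\mathfrak{so}(n)\oplus\mathbb R^n$.*

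*Proof.* Equivariance is clear. Given $(A,v)$, set $q_0=0$, $\beta_0=\|v\|$, $q_1=v/\beta_0$, and for $1\le i<n$ set
$$w_i=Aq_i+\beta_{i-1}q_{i-1},\qquad\beta_i=\|w_i\|,\qquad q_{i+1}=w_i/\beta_i .$$
Applied to $\Phi(Q,\beta)$, this recursion returns $\beta$ and the columns of $Q$. It is smooth near the image of $\Phi$. Thus $\Phi$ is an injective immersion between manifolds of the same dimension. ∎

Fixing $\beta$ gives a frame-independent representation of redundancy $n$. Using it for each of the $J$ rotations completes the proof of Theorem 2(a).

**Distortion:** Replacing the single vector $v$ by $j$ vectors gives redundancy $jn$. With a suitable skew matrix, the distortion is then of order $n/j$. Appendix C proves this and the matching lower bound, which gives Theorem 2(b). In particular, bounded distortion requires quadratic redundancy in this class.

### 4.2. Representations with Sublinear Redundancy

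Because $\Phi$ is equivariant, it can be applied in each fiber of a bundle. For an oriented Euclidean bundle $E$ of rank $r$ on $B$, put
$$L(E)=\mathfrak{so}(E)\oplus E .$$
This bundle has rank $r(r+1)/2$, and Lemma 2 gives
$$\langle\mathrm{Fr}(E);\ \mathbb R^r\oplus N\rangle\sqsubseteq\langle B;\ L(E)\oplus N\rangle.\tag{2}$$
Decoding a frame of $E$ thus consumes a vector in $L(E)$ and leaves $r$ spare coordinates.

Decoding a large frame leaves about $n$ spare coordinates. These are numerous enough to describe a frame of a bundle $\xi$ of rank $k\approx\sqrt{2n}$, after which only about $k$ would remain. However, the spare coordinates form a trivial bundle, while $L(\xi)$ need not be trivial. We use the other rotation as a trivialization of $L(\xi)$, padded to rank $n$. The following lemma, proved in Appendix B, lets us decode this trivialization first.

**Lemma 3.** *Let $Y$ be a closed manifold of dimension $y$, and let $W$ be an oriented Euclidean bundle on $Y$ of rank $n\ge2$. Let $N$ be a bundle on $Y$ of rank at least $y+n$ such that $TY\oplus N\oplus W$ is stably trivial. Then $\langle\mathrm{Fr}(W);N\rangle$ fits.*

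**Case 3: Two rotations.** We allow the two rotations to have different dimensions.

**Proposition.** *Suppose that $k\ge2$, $k(k+1)/2\le n$ and $3k+1\le n'\le n$. Then $SO(n)\times SO(n')\times\mathbb R^t$ fits for $t=n-k(k-1)/2$.*

*Proof.* Let $Y$ be the Grassmannian of oriented $k$-planes in $\mathbb R^{n'}$, so that $y=k(n'-k)$. Let $\xi$ be the tautological bundle. Let $\eta$ be its orthogonal complement, oriented so that $\xi\oplus\eta=\mathbb R^{n'}$ has the standard orientation. Put $j=n-k(k+1)/2$ and
$$W=L(\xi)\oplus\mathbb R^j,\qquad N=L(\eta)\oplus\mathbb R^{\,n-n'+k}.$$
The bundle $W$ has rank $n$. It is Euclidean and oriented, because it is associated with an orthogonal representation of the connected group $SO(k)$.

We check the hypotheses of Lemma 3. Since $n'-k-1\ge2k$,
$$\operatorname{rank}N=\binom{n'-k}{2}+n\ \ge\ y+n .$$
Since $TY\cong\operatorname{Hom}(\xi,\eta)$, splitting a skew matrix into blocks gives
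$$TY\oplus L(\xi)\oplus L(\eta)\cong L(\xi\oplus\eta),$$
which is trivial. Hence $TY\oplus N\oplus W$ is trivial.

We now add three frames in turn.

*A frame of $W$.* Let $X_1=\mathrm{Fr}(W)$. By Lemma 3, $\langle X_1;\ L(\eta)\oplus\mathbb R^{n-n'+k}\rangle$ fits.

*A frame of $\eta$.* Let $X_2$ be the frame bundle of $\eta$ pulled back to $X_1$. By (2), $\langle X_2;\ \mathbb R^n\rangle$ fits. A point of $X_2$ includes a frame of $W$, so on $X_2$ there is a bundle isomorphism
$$\mathbb R^n\cong W=L(\xi)\oplus\mathbb R^j .$$
Therefore $\langle X_2;\ L(\xi)\oplus\mathbb R^j\rangle$ fits.

*A frame of $\xi$.* Let $X_3$ be the frame bundle of $\xi$ pulled back to $X_2$. By (2) again, $X_3\times\mathbb R^{k+j}$ fits, and $k+j=t$.

It remains to identify $X_3$. The frames of $\xi$ and $\eta$ together form the columns of an arbitrary matrix in $SO(n')$, and this matrix determines the point of $Y$. The frame of $\xi$ also identifies the fiber of $W$ with the fixed space $\mathfrak{so}(k)\oplus\mathbb R^k\oplus\mathbb R^j\cong\mathbb R^n$. Under this identification, the frame of $W$ is an arbitrary matrix in $SO(n)$. Thus $X_3$ is diffeomorphic to $SO(n)\times SO(n')$. ∎

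**Case 4: Any number of rotations.** Suppose that $X\times\mathbb R^t\sqsubseteq\mathbb R^d$ with $d\ge n$. By Lemma 2,
$$SO(n)\times X\times\mathbb R^t\sqsubseteq\big(SO(n)\times\mathbb R^n\big)\times\mathbb R^{d-n}\sqsubseteq\mathbb R^{d+m}.\tag{3}$$
Further rotations therefore add no redundancy.

**Proof of Theorem 1.** For $n\le8$ we have $n\le\sqrt{8n}$, so Lemma 2 and (3) suffice. For $n\ge9$ we apply the Proposition with $n'=n$, followed by (3). It remains to choose $k$.

For $n=9,\dots,15$, take $k=\lfloor(n-1)/3\rfloor$. This gives $t=8,7,8,9,7,8,9$ respectively, and each value is at most $\sqrt{8n}$.

For $n\ge16$, take the largest $k$ with $k(k+1)/2\le n$. Then $3k+1\le n$: this is immediate for $k=5$, and follows from $3k+1\le k(k+1)/2$ for $k\ge6$. Maximality gives $j\le k$, so $t=k+j\le2k<\sqrt{8n}$. ∎

The table compares the redundancies for two rotations.

| $n$ | Zhou et al. [1] | Case 2 | Method of Rees [2] | Theorem 1 |
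|---|---|---|---|---|
| 100 | 9,704 | 200 | 50 | 22 |
| 1,000 | 997,004 | 2,000 | 500 | 54 |
| 10,000 | 99,970,004 | 20,000 | 5,000 | 270 |

**Other groups and a common reference frame.** The group $O(n)^J$ is a disjoint union of copies of $SO(n)^J$. Placing their codes in disjoint balls gives the same redundancy.

For $J\ge3$ we can also keep distances between codes invariant under one *common* change of frame. Replace $(Q_1,\dots,Q_J)$ by $Q_1$ and the relative rotations $Q_1^TQ_i$. Apply Theorem 1 to the relative rotations, and then add $Q_1$ by (3). A common change of frame affects only $Q_1$, and $\Phi$ is equivariant.

**Limits of the construction.** The last step uses a subgroup $H\subset SO(n)$ with a free orbit of codimension $t$ in $\mathbb R^n$. Any such closed subgroup has rank at most $t$, by Lemma 1. The classification of compact Lie groups gives $\dim H\le4(\operatorname{rank}H)^2$, so $n\le4t^2+t$. No other subgroup in that step can therefore improve the order $\sqrt n$. This is not a lower bound for arbitrary representations.

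## 5. Conclusion

We showed that two or more $n$ dimensional rotations can be represented continuously with $O(\sqrt n)$ redundant coordinates in total. Frame-independent representations need about $n$ for each rotation. For a single rotation in that class, redundancy times optimal distortion has order $n^2$. Our sublinear construction spends one whole rotation on a trivialization, so a single rotation will require a further idea. We also do not know whether the minimal redundancy is unbounded as $n$ grows.

## A. Overview of the Appendices

Appendix B proves Lemma 3, which completes the proof of Theorem 1. Appendix C proves Theorem 2(b).

## B. Proof of Lemma 3

Write $R=\operatorname{rank}N\ge y+n$. Let $[E]$ denote the stable class of a bundle on $Y$, with trivial bundles counted as zero. The hypothesis says that $[N]=-[TY]-[W]$.

**Adding the frame one vector at a time.** Let $V_i\to Y$ be the bundle of orthonormal $i$-tuples in $W$. Then $V_0=Y$. Also $V_{n-1}=\mathrm{Fr}(W)$, since the orientation determines the last vector. For $0\le i\le n-1$ we construct bundles $N_i$ *on $Y$* such that
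$$\operatorname{rank}N_i=R+\binom{n-i}2,\qquad[N_i]=-[TY]-i[W],\qquad\langle V_i;N_i\rangle\text{ fits}.$$

Fact (F3) provides $N_0$. Suppose that $N_i$ is given, with $i\le n-2$. Its rank is at least $y+n$, so (F1) gives $N_i\cong W\oplus N'$ on $Y$. On $V_i$, the chosen vectors split $W$ as $\mathbb R^i\oplus W_i$, where $W_i$ is their orthogonal complement. Since $S(W_i)=V_{i+1}$, rule (1) gives
$$\langle V_{i+1};\ \mathbb R^{i+1}\oplus N'\rangle\sqsubseteq\langle V_i;\ W_i\oplus\mathbb R^i\oplus N'\rangle\cong\langle V_i;N_i\rangle .$$
Set $N_{i+1}=\mathbb R^{i+1}\oplus N'$, which is again a bundle on $Y$. Its rank is $\operatorname{rank}N_i-(n-i-1)$ and its class is $[N_i]-[W]$, as required.

**Correcting the stable class.** We have found $N_{n-1}$, of rank $R$ and class $[N]-(n-2)[W]$, such that $\langle\mathrm{Fr}(W);N_{n-1}\rangle$ fits.

Let $M$ be any bundle of rank $R$ on $Y$. By (F1), $M\cong\mathbb R^n\oplus M'$. The bundle $W\oplus M'$ on $Y$ also has rank $R$, and its class is $[M]+[W]$. Because $W$ becomes trivial on $\mathrm{Fr}(W)$, the bundles $M$ and $W\oplus M'$ have isomorphic pullbacks there.

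Make this exchange $n-2$ times, starting from $N_{n-1}$. The result is a bundle on $Y$ of rank $R$ and class $[N]$, whose pullback to $\mathrm{Fr}(W)$ is isomorphic to that of $N_{n-1}$. By (F2) it is isomorphic to $N$. Hence $\langle\mathrm{Fr}(W);N\rangle$ fits. ∎

## C. Proof of Theorem 2(b)

**Proof of the upper bound.** Put $j=\lfloor t/n\rfloor$ and $r=\lceil n/j\rceil$. Then $1\le j\le n$ and $r\le2n/j\le4n^2/t$.

Choose $T\in\mathfrak{so}(n)$ with eigenvalues among the numbers $\sqrt{-1}\,a/r$, for integers $|a|\le r$, each of multiplicity at most $j$. Let $P_a$ be its complex spectral projections, some possibly zero. Choose $V_a\in\mathbb C^{n\times j}$ with $V_aV_a^*=P_a$ and $V_{-a}=\overline{V_a}$. Then $V=(2r+1)^{-1/2}\sum_aV_a$ is real and has operator norm at most 1.

The map $g(Q)=(QTQ^T,QV)$ is frame independent and has $m+jn\le m+t$ coordinates. We pad it with zeros if necessary. By frame independence, it suffices to compare each $Q$ with $I$. With $Z=Q-I$,
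$$\delta^2:=\|g(Q)-g(I)\|^2=\|[Z,T]\|^2+\|ZV\|^2\le5\|Z\|^2 .$$

For the reverse inequality, put $z_{ab}=\|P_aZP_b\|=\|P_aZV_b\|$. Then
$$\sum_{a,b}(a-b)^2z_{ab}^2=r^2\|[Z,T]\|^2,\qquad z_{aa}\le\sqrt{2r+1}\,\|P_aZV\|+\sum_{b\ne a}z_{ab}.$$
By Cauchy–Schwarz, $\big(\sum_{b\neq a}z_{ab}\big)^2\le\frac{\pi^2}3\sum_b(a-b)^2z_{ab}^2$. Summing the diagonal and off-diagonal terms gives
$$\|Z\|^2\le\Big(1+\tfrac{2\pi^2}3\Big)r^2\|[Z,T]\|^2+(4r+2)\|ZV\|^2\le8r^2\delta^2 .$$
Thus $g$ is injective, with distortion at most $\sqrt{40}\,r\le28n^2/t$.

**Proof of the lower bounds.** If $t\ge n^2/8$, then $t\ge n$, and the distortion is at least $1>n^2/(46t)$. Assume therefore that $t<n^2/8$, so that $d<5n^2/8$.

We use a standard consequence of Weyl's dimension formula [14]. For $n\ge9$, the only irreducible real representations of $SO(n)$ of dimension below $\binom n3$ are $\mathbb R$, $\mathbb R^n$, the skew matrices, and the traceless symmetric matrices. Each has a unique invariant inner product up to scale.

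Since $d<\min\{\binom n3,2m\}$, only these summands occur in the action from Section 3, and at most one matrix summand occurs. Up to an isometry and constant coordinates,
$$g(Q)=(QTQ^T,QV),$$
where $T$ is skew or traceless symmetric, possibly zero, and $V\in\mathbb R^{n\times j}$ with $jn\le d$.

We test $g$ on the half-turns $I-2P$, where $P$ is the orthogonal projection onto a plane. They all lie at the same distance from $I$, and
$$\|g(I-2P)-g(I)\|^2=4\|[P,T]\|^2+4\|PV\|^2.\tag{4}$$

*The redundancy is at least $n$.* Since $j<5n/8\le n-2$, some plane has $PV=0$. Injectivity and (4) therefore force $T\ne0$. The matrix summand is then present, and $j\le t/n$. The matrix $T$ has an invariant plane, whose projection commutes with $T$. So (4) also forces $j\ge1$, and hence $t\ge n$.

Now scale $g$ so that $T$ has operator norm 1.

*A half-turn that moves the code far.* There is a unit vector $u$ such that the component of $Tu$ orthogonal to $u$ has length at least $1/2$. If $T$ is skew, take a top singular vector. If $T$ is symmetric, take the normalized sum of unit eigenvectors for its two extreme eigenvalues, which differ by at least 1. Let $P$ project onto the plane spanned by $u$ and a vector orthogonal to both $u$ and $Tu$. Then $\|[P,T]u\|\ge1/2$, so the code moves by at least 1.

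*A half-turn that moves the code little.* Choose $\lfloor n/2\rfloor$ mutually orthogonal $T$-invariant planes, with an orthogonal complex structure $\iota$ on each. If $T$ is symmetric, use pairs of consecutive eigenvectors. If $T$ is skew, arrange that $T=\lambda_a\iota$ on the $a$-th plane, with the $\lambda_a\in[0,1]$ in order.

Form $p=\lfloor n/(2j+2)\rfloor\ge1$ disjoint groups of $j+1$ consecutive planes. In one group, the eigenvalues or the numbers $\lambda_a$ lie in an interval of length at most $2/p$. Let $\lambda$ be its midpoint. On the span $E$ of this group, $T$ is within operator norm $1/p$ of $\lambda I$ or $\lambda\iota$.

The space $E$ has complex dimension $j+1$, so it contains a complex line orthogonal to the $j$ columns of $V$. The projection $P$ onto this line commutes with $\iota$. Hence $PV=0$ and $\|[P,T]\|\le2\sqrt2/p$. By (4), the code moves by at most $4\sqrt2/p$.

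Finally, $p\ge n/(4j+4)\ge n/(8j)\ge n^2/(8t)$. Comparing the two half-turns, the distortion is at least
$$\frac{p}{4\sqrt2}\ \ge\ \frac{n^2}{46\,t}.\qquad∎$$
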